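# Sharp conditions for the full convergence of barrier methods combined with Hessian Riemannian gradient flows and Bregman proximal algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with a nonempty bounded optimal set and a Slater point. Alvarez and López proved convergence of the objective values along a Hessian Riemannian gradient flow coupled with a positive barrier $\theta$ whose parameter $\varepsilon(t)$ decreases to zero. They asked whether the trajectories themselves converge when the metric comes from a Bregman function. For such metrics we give two answers. If $\varepsilon(t)=O(1/t)$, the trajectories converge for all continuously differentiable convex data, and the value gap is $O(1/t)$. In dimension at least two, every other parameterization fails on some continuously differentiable problem. If the data are quasi-analytic and $\theta'$ is regularly or rapidly varying at $-\infty$, the trajectories converge for every parameterization. Every other barrier fails on some linear program for some parameterization. Both convergence results extend to the associated proximal algorithm, with nonsmooth data and suitably summable errors.

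## 1 Introduction

This paper concerns the convex program
$$(P)\qquad v=\min\{f(x)\mid Ax=b,\ x\in\overline C,\ g_j(x)\le 0,\ j\in I\},$$
where $I$ is finite, $f,g_j:\mathbb R^n\to\mathbb R$ are convex, $A$ has full row rank, and $C\subset\mathbb R^n$ is nonempty, open and convex. We write $S$ for the optimal set. Alvarez and López [3] absorb the inequalities into the barrier approximation
$$f_\varepsilon(x)=f(x)+\varepsilon\sum_{j\in I}\theta(g_j(x)/\varepsilon),\tag{1}$$
and the other constraints into the Hessian metric of a Legendre function $h$ on $C$. For $\mathcal C^1$ data this gives the flow
$$(B\text{-}GF)\qquad \dot u(t)=-\operatorname{grad}_h f_{\varepsilon(t)}(u(t)),\qquad \varepsilon(t)\downarrow0 .$$
Their main theorem gives global existence and $f(u(t))\to v$. In [3, Section 6] they ask whether $u(t)$ has a limit when $S$ is not a singleton and $h$ is a Bregman function, possibly under further conditions on $\varepsilon(\cdot)$.

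To see the difficulty, suppose first that there is no barrier. For $x\in S\cap\operatorname{dom}h$, the Bregman distance $D_h(x,u(t))$ is then nonincreasing, and convergence follows for Bregman functions; see [1], and [10] for the discrete case. Some assumption on the boundary behavior of $h$ is unavoidable, as Bolte and Pauwels showed [8, Section 5.9]. Recent convergence results for autonomous flows with definable data are in [11]. With a barrier, however, $f_\varepsilon(x)=+\infty$ at every optimal point where some $g_j$ vanishes, and the usual comparison with $x$ gives nothing.

More is known for the Euclidean metric. Attouch and Cominetti [5] compared the flow with the path of minimizers. Baillon and Cominetti [6] proved convergence for the exponential penalty in linear programming; see also [2]. Cominetti and Courdurier [12] treated general penalties under structural assumptions on the data and on $\theta$. Attouch, Cabot and Czarnecki [4] allow general convex functions but impose summability conditions. Their basic condition $(\Sigma1)$ has an infinite integrand for the inverse barrier, already on the problem $\min\{x\mid -x\le0\}$.

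Under the hypotheses of [3], and for a Bregman function $h$, we prove the following.

* **General data.** For $n\ge2$, the trajectories converge on all $\mathcal C^1$ convex problems if and only if $\varepsilon(t)=O(1/t)$ (Theorems 3.1 and 5.1). The threshold is independent of $h$ and $\theta$, and it admits nonintegrable parameterizations. To our knowledge it is new even for the Euclidean metric.
* **General parameterizations.** The trajectories converge for all parameterizations and all quasi-analytic data if and only if $\theta'$ is regularly or rapidly varying at $-\infty$ (Theorems 3.2 and 5.2). The sufficiency part carries the line of work [6, 12] over to Hessian metrics, and we claim no novelty for its Euclidean case.

The first result rests on the joint convexity of (1) in $(x,\varepsilon)$. Convexity in a smoothing parameter has been used before to obtain rates [17]. Here it lets us compare $u(t)$ with contracted copies of its own past, taken at times when $(f_\varepsilon(u)-v)/\varepsilon$ reaches a record low.

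Section 2 contains the hypotheses and three lemmas. Section 3 treats the flow and Section 4 the proximal algorithm. Section 5 shows that both conditions are sharp, and Section 6 describes what remains open.

## 2 Preliminaries

### 2.1 The barrier-gradient flow

Put $\mathcal A=\{x\mid Ax=b\}$, with $\mathcal A=\mathbb R^n$ if there are no equality constraints. Let $G=\{x\mid g_j(x)<0,\ j\in I\}$ and $\mathcal F^0=\mathcal A\cap C\cap G$. The hypotheses of [3] are in force throughout.

* $(H_P)$ $S$ is nonempty and bounded, and $\mathcal F^0\neq\emptyset$.
* $(H_h)$ $h$ is lower semicontinuous and convex, with $C=\operatorname{int}\operatorname{dom}h$. On $C$ it is $\mathcal C^2$, with a positive definite and locally Lipschitz Hessian. Moreover $\|\nabla h(x^k)\|\to\infty$ whenever $C\ni x^k\to x\in\partial C$.
* $(H_\theta)$ $\theta$ is smooth, convex and positive on $(-\infty,0)$, and $+\infty$ elsewhere. Moreover $\theta'>0$, $\theta'(-\infty)=0$ and $\theta(0^-)=\theta'(0^-)=+\infty$.
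* $(H_\varepsilon)$ $\varepsilon:[0,\infty)\to(0,\infty)$ is $\mathcal C^1$, nonincreasing, and tends to $0$.

In statements about the flow, $f$ and the $g_j$ are $\mathcal C^1$. A *trajectory* of $(B\text{-}GF)$ is a $\mathcal C^1$ curve $u:[0,\infty)\to\mathcal F^0$ such that
$$\frac{d}{dt}\nabla h(u(t))+\nabla f_{\varepsilon(t)}(u(t))\in\operatorname{Im}A^\top.\tag{2}$$
By [3, Theorem 3.1], a trajectory starts from each point of $\mathcal F^0$. It is bounded, its cluster points lie in $S$, and $f_{\varepsilon(t)}(u(t))$ is nonincreasing with limit $v$.

**Lemma 2.1.** *If $x\in S$, $y\in\mathcal F^0$, $\delta\in(0,1]$ and $0<\varepsilon\le\delta\eta$, then*
$$f_\varepsilon((1-\delta)x+\delta y)-v\le\delta\,(f_\eta(y)-v).$$

*Proof.* Let $a=(1-\delta)x+\delta y$. Convexity gives $f(a)-v\le\delta(f(y)-v)$ and $g_j(a)\le\delta g_j(y)<0$. Hence $g_j(a)/\varepsilon\le g_j(y)/\eta$. Since $\theta$ is positive and increasing, $\varepsilon\theta(g_j(a)/\varepsilon)\le\delta\eta\,\theta(g_j(y)/\eta)$. ∎

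### 2.2 Bregman distances near the optimal set

Let $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. We need the Bregman property only on $S$:

* $(H_B)$ The restriction $h|_S$ is finite, continuous and strictly convex, and $D_h(y,y^k)\to0$ whenever $C\ni y^k\to y\in S$.

This holds for every problem if $h$ is a Bregman function with zone $C$. Examples are $\frac12\|x\|^2$, $\sum_i(x_i\log x_i-x_i)$ and $-\sum_i(1-x_i^2)^{1/2}$. It also holds for every $h$ if $S\subset C$.

Assume $(H_B)$, and let $K\subset S$ be nonempty, compact and convex. For $y\in C$, set $d_K(y)=\min_{x\in K}D_h(x,y)$, and let $\pi_K(y)$ be the unique minimizer. The finite convex function $H_K(p)=\max_{x\in K}\{\langle p,x\rangle-h(x)\}$ is $\mathcal C^1$, because the maximizer is unique. For $x\in K$ and $y\in C$,
$$D_h(x,y)-d_K(y)=h(x)-\langle\nabla h(y),x\rangle+H_K(\nabla h(y)),\qquad \nabla H_K(\nabla h(y))=\pi_K(y).\tag{3}$$
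The first expression is the Fenchel coupling (see [14]) of $h|_K$. Part (a) of the next lemma follows an argument of Solodov and Svaiter [16].

**Lemma 2.2.** *Assume $(H_B)$, and let $C\ni y^k\to y\in S$.*

*(a) If $x^k\in S$ and $D_h(x^k,y^k)\to0$, then $x^k\to y$.*

*(b) We have $d_K(y^k)\to0$ if and only if $y\in K$. In that case $\pi_K(y^k)\to y$.*

*(c) If $C\ni z^k\to z\in S$ and $\langle\nabla h(y^k)-\nabla h(z^k),y-z\rangle\to0$, then $y=z$.*

*Proof.* (a) The inequality $D_h(\frac{x^k+y}2,y^k)\ge0$ can be written as
$$h(x^k)+h(y)-2h\big(\tfrac{x^k+y}2\big)\le D_h(x^k,y^k)+D_h(y,y^k).$$
The right side tends to $0$. By continuity and strict convexity on the compact set $S$, the only cluster point of $\{x^k\}$ is $y$.

(b) If $y\in K$, then $d_K(y^k)\le D_h(y,y^k)\to0$. If $d_K(y^k)\to0$, apply (a) with $x^k=\pi_K(y^k)$.

(c) The scalar product equals $D_h(z,y^k)+D_h(y,z^k)-D_h(y,y^k)-D_h(z,z^k)$. Hence $D_h(z,y^k)\to0$, and (a) applies. ∎

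### 2.3 Quasi-analytic data and regular barriers

The next two conditions are needed only for slow parameterizations.

* $(H_Q)$ If $f$ or some $g_j$ is constant on a nondegenerate segment, it is constant on the line containing that segment.
* $(H_V)$ The limit $\ell(\tau)=\lim_{s\to-\infty}\theta'(\tau s)/\theta'(s)$ exists for every $\tau>1$.

Condition $(H_Q)$ is the quasi-analyticity familiar from the study of penalty trajectories; see [12]. Real analytic functions and strictly convex functions satisfy it. Condition $(H_V)$ holds for $\theta(s)=|s|^{-a}$ with $a>0$, and for $\theta(s)=e^s/|s|$. It says that $\theta'$ is regularly or rapidly varying [7], by the following standard argument.

**Lemma 2.3.** *Under $(H_V)$, either $\ell\equiv0$, or there is $\gamma\ge1$ such that $\theta'(\tau s)/\theta'(s)\to\tau^{-\gamma}$ as $s\to-\infty$, for all $\tau>0$.*

*Proof.* The function $\ell:(1,\infty)\to[0,1]$ is nonincreasing and multiplicative. If it vanishes at some $\tau$, it vanishes at every $\tau^{1/k}$, hence everywhere. Otherwise $x\mapsto\log\ell(e^x)$ is additive and monotone, so $\ell(\tau)=\tau^{-\gamma}$. Taking reciprocals covers $\tau<1$.

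Since $\theta$ is convex, increasing and bounded below, $|s|\theta'(s)\le2(\theta(s/2)-\theta(s))\to0$ as $s\to-\infty$. If $\gamma<1$, the positive sequence $2^k\theta'(-2^k)$ would eventually increase, which is impossible. ∎

## 3 Full convergence of the trajectories

For a trajectory $u$ and $a\in\operatorname{dom}h$, write
$$p(t)=\nabla h(u(t)),\qquad \Delta_a(t)=D_h(a,u(t))\ge0,\qquad e(t)=f_{\varepsilon(t)}(u(t))-v\ge0 .$$
We carry an integrable error term $\zeta(t)\ge0$ through the proofs. It is zero for the flow and will be used in Section 4. From (2), convexity and the definition of $D_h$,
$$\langle\dot p,u-a\rangle\le f_{\varepsilon}(a)-f_{\varepsilon}(u)+\zeta\qquad(a\in\mathcal A),\tag{4}$$
$$\dot\Delta_a\le\langle\dot p,u-a\rangle,\qquad \Delta_a-\Delta_{a'}=h(a)-h(a')-\langle p,a-a'\rangle.\tag{5}$$
For the flow, the first relation in (5) is an equality. The second shows that $\dot\Delta_a$ is affine in $a$. Lemma 2.1 therefore gives
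$$(1-\delta)\dot\Delta_x(t)+\delta\dot\Delta_y(t)\le\delta(f_\eta(y)-v)-e(t)+\zeta(t)\tag{6}$$
whenever $x\in S\cap\operatorname{dom}h$, $y\in\mathcal F^0$, $\delta\in(0,1]$ and $\varepsilon(t)\le\delta\eta$.

### 3.1 General convex data

**Theorem 3.1.** *Assume $(H_P)$, $(H_h)$, $(H_\theta)$, $(H_\varepsilon)$ and $\sup_t t\varepsilon(t)<\infty$. Assume also that $(H_B)$ holds or that $S\cap C\ne\emptyset$. Then every trajectory satisfies:*

*(i) $\int_0^\infty\|\Pi\dot p(t)\|\,dt<\infty$, where $\Pi$ is the orthogonal projector onto $\operatorname{span}(S-S)$.*

*(ii) $u(t)$ converges to a point $u^\infty\in S$.*

*(iii) With $\kappa=\inf\{(f_\eta(y)-v)/\eta\mid y\in\mathcal F^0,\ \eta>0\}$,*
$$\limsup_{t\to\infty}\,t\,\big(f_{\varepsilon(t)}(u(t))-v\big)\le2\kappa\limsup_{t\to\infty}\,t\varepsilon(t).$$

*Proof.* (i) If $S\cap C\neq\emptyset$, then $\operatorname{ri}S\subset C$. So in both cases $\operatorname{ri}S\subset\operatorname{dom}h$. Fix $\bar x\in\operatorname{ri}S$ and a closed ball of $\operatorname{aff}S$, with center $\bar x$ and radius $\rho>0$, that lies in $\operatorname{ri}S$. By (5), the maximum of $\dot\Delta_x(t)$ over this ball is
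$$\xi(t)=\dot\Delta_{\bar x}(t)+\rho\|\Pi\dot p(t)\|.$$
We shall bound the integrals of $\xi$ from above.

Set $\beta(t)=\varepsilon(0)/\varepsilon(t)$, $\Phi=\beta e\ge0$ and $M=\sup_t t/\beta(t)<\infty$. For $s\le t$, apply (6) with $y=u(s)$, $\eta=\varepsilon(s)$ and $\delta=\beta(s)/\beta(t)$. Multiplying by $\beta(t)$ and maximizing over the ball gives
$$(\beta(t)-\beta(s))\,\xi(t)+\beta(s)\,\dot\Delta_{u(s)}(t)\le\Phi(s)-\Phi(t)+\beta(t)\zeta(t).\tag{7}$$

*Record times.* For $k\ge0$, the set $E_k=\{t\ge0\mid\beta(t)\le2^k\}$ is a compact interval of length at most $M2^k$. The numbers $\mu_k=\min_{E_k}\Phi$ are nonnegative and nonincreasing. Let $k_0=0$, and let $k_1<k_2<\cdots$ be the integers $k\ge1$ for which $\mu_k<\mu_{k-1}$. Choose $s_i\in E_{k_i}$ with $\Phi(s_i)=\mu_{k_i}$, and put $\beta_i=\beta(s_i)$.

Then $\beta_0=1$ and $2^{k_i-1}<\beta_i\le2^{k_i}$, so the $\beta_i$ increase strictly. If there is a last record, set $\beta_i=\infty$ for all later indices. In every case $2\beta_{i+1}\le\beta_{i+3}$.

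*Weights.* Let
$$\chi_i(t)=\min\{1,(\beta(t)/\beta_i-1)_+\},$$
which is zero if $\beta_i=\infty$. For each record index $i$ and each $t\ge s_i$, define
$$w_i(t)=\frac{\chi_i(t)-\chi_{i+1}(t)}{\beta(t)-\beta_i},$$
with the value $1/\beta_i$ when $\beta(t)=\beta_i$. Explicitly,
$$w_i=\frac1{\beta_i}-\frac{(\beta-\beta_{i+1})_+}{\beta_{i+1}(\beta-\beta_i)}\quad\text{if }\beta_i<\beta\le2\beta_i,\qquad w_i=\frac{1-\chi_{i+1}}{\beta-\beta_i}\quad\text{if }\beta\ge2\beta_i .$$
Both expressions are nonincreasing in $\beta$, so $w_i$ is nonincreasing in $t$. Moreover
$$0\le w_i\le\min\Big\{\frac1{\beta_i},\frac1{\beta-\beta_i}\Big\}\le\frac2\beta,\qquad w_i=0\ \text{ when }\beta\ge2\beta_{i+1}.\tag{8}$$

Multiply (7), with $s=s_i$, by $w_i(t)$ and integrate over $[s_i,T]$. Since $\Delta_{u(s_i)}(s_i)=0$, the second mean value theorem gives $T'\in[s_i,T]$ such that
$$\int_{s_i}^Tw_i\dot\Delta_{u(s_i)}\,dt=w_i(s_i)\,\Delta_{u(s_i)}(T')\ge0 .$$
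Both $\chi_i$ and $\chi_{i+1}$ vanish on $[0,s_i]$. Hence
$$\int_0^T(\chi_i-\chi_{i+1})\,\xi\,dt\le\int_{s_i}^\infty w_i\,(\Phi(s_i)-\Phi)_+\,dt+\int_{s_i}^\infty w_i\beta\zeta\,dt.\tag{9}$$
This also holds trivially for $T<s_i$.

*Summation.* If $i$ is the last record, then $\Phi\ge\Phi(s_i)$ everywhere, and the first integral on the right of (9) vanishes. Otherwise let $k=k_{i+1}$, so that $\Phi(s_i)=\mu_{k-1}$. The integrand vanishes on $E_{k-1}$ by the definition of $\mu_{k-1}$, and outside $E_{k+1}$ by (8). On $E_{k+1}\setminus E_{k-1}$ it is at most $2^{2-k}(\mu_{k-1}-\mu_{k+1})$. The integral is therefore at most $8M(\mu_{k-1}-\mu_{k+1})$, and these bounds add up to at most $16M\mu_0$.

If $t\ge s_i$ and $w_i(t)\ne0$, then $\beta_i\le\beta(t)<\beta_{i+3}$. For a given $t$ this happens for at most three indices. By (8), the last integrals in (9) add up to at most $6\int_0^\infty\zeta$.

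On $[0,T]$ only finitely many $\chi_i$ are nonzero, so the left sides of (9) telescope:
$$\int_0^T\chi_0\,\xi\,dt\le16M\mu_0+6\int_0^\infty\zeta\,dt .$$
Since $\chi_0(t)=1$ for large $t$, it follows that
$$\sup_{T\ge0}\Big\{\Delta_{\bar x}(T)+\rho\int_0^T\|\Pi\dot p\|\,dt\Big\}<\infty.\tag{10}$$
This proves (i).

(ii) By (i), $\Pi p(t)$ converges. Let $y=\lim u(t_k)$ and $z=\lim u(t_k')$ be two cluster points. They lie in $S$, so
$$\langle p(t_k)-p(t'_k),y-z\rangle\to0 .$$
Under $(H_B)$, Lemma 2.2(c) gives $y=z$.

Suppose instead that $S\cap C\neq\emptyset$, so that $\bar x\in C$. For all $d$ in a small closed ball of $\mathbb R^n$, (5) and $\Delta_{\bar x+d}\ge0$ give
$$\langle p,d\rangle\le\Delta_{\bar x}+h(\bar x+d)-h(\bar x).$$
By (10), $p$ is bounded, and $(H_h)$ forces $y,z\in C$. Then $\langle\nabla h(y)-\nabla h(z),y-z\rangle=0$, so $y=z$.

In both cases $u(t)\to u^\infty\in S\cap\operatorname{dom}h$ and $\Delta_{u^\infty}(t)\to0$.

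(iii) Fix $y\in\mathcal F^0$, $\eta>0$ and $c>\limsup_t t\varepsilon(t)/\eta$. For $t$ beyond some $t_0\ge c$, inequality (6) applies with $x=u^\infty$ and $\delta=c/t$:
$$(t-c)\dot\Delta_{u^\infty}+c\,\dot\Delta_y\le c(f_\eta(y)-v)-t\,e(t)+t\zeta(t).$$
Integrate by parts and discard the nonnegative boundary terms at $T$:
$$\int_{t_0}^Tt\,e(t)\,dt\le cT(f_\eta(y)-v)+\int_{t_0}^T(\Delta_{u^\infty}+t\zeta)\,dt+O(1)=cT(f_\eta(y)-v)+o(T).\tag{11}$$
As $e$ is nonincreasing, the left side is at least $e(T)(T^2-t_0^2)/2$. Divide by $T$, let $T\to\infty$, and optimize over $c$, $y$ and $\eta$. ∎

**Remark 3.1.** Take the problem $\min\{x\mid-x\le0\}$, the Euclidean metric, the inverse barrier and $\varepsilon(t)=1/(1+t)$. Optimizing the comparison point in [3, estimate (15)] gives a value gap of order $\sqrt{\log t/t}$. Part (iii) gives $O(1/t)$.

### 3.2 General parameterizations

**Theorem 3.2.** *Assume $(H_P)$, $(H_h)$, $(H_\theta)$, $(H_\varepsilon)$, $(H_B)$, $(H_Q)$ and $(H_V)$. Then every trajectory converges to a point of $S$, however slowly $\varepsilon(t)$ tends to $0$.*

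Two ideas in the proof come from the Euclidean analysis in [6, 12]: translating the comparison point by a projection residual, and separating cases according to the integrability of the barrier force. We use the Bregman projection onto the convex hull of the limit set.

*Proof.* Let $\Omega\subset S$ be the compact set of cluster points of $u$. Put $K=\operatorname{conv}\Omega$ and $L=\operatorname{span}(K-K)$. Let $J$ be the set of indices $j$ such that $g_j$ is not constant on $K$.

A finite convex function that is constant on one line is constant on each parallel line [15, Corollary 8.6.1]. By $(H_Q)$, the function $f$ and the $g_j$ with $j\notin J$ are therefore invariant under translations by $L$.

*A differential inequality.* By Lemma 2.2(b), $d_K(u(t))\to0$ and $q(t):=u(t)-\pi_K(u(t))\to0$. For $x\in K$, set
$$W_x(t)=D_h(x,u(t))-d_K(u(t))\ge0 .$$
By (3),
$$\dot W_x\le\langle\dot p,\pi_K(u)-x\rangle,\qquad W_x-W_{x'}=h(x)-h(x')-\langle p,x-x'\rangle.\tag{12}$$
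Again, the first relation is an equality for the flow. The point $x+q$ belongs to $\mathcal A$ and differs from $u$ by an element of $L$. So (4) gives
$$\dot W_x\le R(t,x)+\zeta,\qquad R(t,x):=\varepsilon\sum_{j\in J}\Big[\theta\Big(\frac{g_j(x+q)}\varepsilon\Big)-\theta\Big(\frac{g_j(u)}\varepsilon\Big)\Big].\tag{13}$$

It suffices to show that $R(\cdot,x)_+$ is integrable near $+\infty$ for each $x\in\operatorname{ri}K$. Indeed, these $W_x$ then converge. By (12), $\langle p(t),d\rangle$ converges for every $d\in L$, and Lemma 2.2(c) shows that $\Omega$ is a singleton. In particular we may assume $J\ne\emptyset$.

Let $g=\max_{j\in J}g_j$ and $\bar g=\max_Kg\le0$. A nonconstant convex function on $K$ cannot attain its maximum in $\operatorname{ri}K$. Hence $g<\bar g$ on $\operatorname{ri}K$. For $c<0$, put
$$r_c(t)=\theta'(c/\varepsilon(t)),$$
which is nondecreasing in $c$. By convexity,
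$$\varepsilon[\theta(s'/\varepsilon)-\theta(s/\varepsilon)]\le|s|\,r_c\qquad(s'\le c,\ s<0).\tag{14}$$
Thus $R(t,x)\le\Gamma r_c(t)$ whenever $g(x+q(t))\le c$, where $\Gamma=\sup_t\sum_{j\in J}|g_j(u(t))|<\infty$. If $r_c$ is integrable for every $c<\bar g$, the proof is complete.

Suppose, for a contradiction, that $r_c\notin L^1$ for some $c<\bar g$. Increasing $c$, we may assume $\min_Kg<c<\bar g$.

*A smaller attracting set.* We construct a nonempty compact convex set $K_0\subsetneq K$ such that
$$\limsup_{k\to\infty}\frac{R(t_k,x^k)}{r_c(t_k)}<0\quad\text{whenever } t_k\to\infty,\ \ K_0\ni x^k\to x,\ \ u(t_k)\to y\notin K_0 .\tag{15}$$
Note that such a point $y$ lies in $K$. We distinguish the two cases of Lemma 2.3.

If $\ell\equiv0$, take $K_0=\{x\in K\mid g(x)\le c\}$. Given sequences as in (15), choose $i\in J$ and numbers $c<c_1<c_2<c_3<g_i(y)$. For large $k$ we have $g(x^k+q(t_k))\le c_1$ and $g_i(u(t_k))\ge c_3$. The $i$-th term of $R$ is then at most
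$$\varepsilon[\theta(c_2/\varepsilon)-\theta(c_3/\varepsilon)]\le-(c_3-c_2)\,r_{c_2}.$$
By (14), the other terms add up to at most $\Gamma r_{c_1}$. Since $r_c\le r_{c_1}=o(r_{c_2})$, (15) follows.

In the other case, define for $s<0$
$$\vartheta_\varepsilon(s)=\int_c^s\frac{\theta'(z/\varepsilon)}{\theta'(c/\varepsilon)}\,dz,\qquad\vartheta(s)=\int_c^s(z/c)^{-\gamma}\,dz .$$
Since $\gamma\ge1$, we have $\vartheta(0^-)=+\infty$, and we set $\vartheta(0)=+\infty$. The integrands are monotone in $z$, so dominated convergence gives $\vartheta_\varepsilon\to\vartheta$ pointwise as $\varepsilon\to0$. All these functions are increasing and $\vartheta$ is continuous. Hence $\vartheta_{\varepsilon_k}(s_k)\to\vartheta(s)$ whenever $\varepsilon_k\to0$ and $0>s_k\to s\le0$.

The function $B=\sum_{j\in J}\vartheta\circ g_j$ is convex and lower semicontinuous on $K$, and finite on $\operatorname{ri}K$. Take $K_0=\operatorname{argmin}_KB$. As $\vartheta$ is increasing and strictly convex, each $g_j$ with $j\in J$ is constant on $K_0$. So $K_0\ne K$. The quotient in (15) equals
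$$\sum_{j\in J}\big[\vartheta_{\varepsilon(t_k)}(g_j(x^k+q(t_k)))-\vartheta_{\varepsilon(t_k)}(g_j(u(t_k)))\big],$$
and it tends to $B(x)-B(y)\in[-\infty,0)$. This proves (15).

*The contradiction.* Fix $\rho>0$, and let $N=\{t\mid\operatorname{dist}(u(t),K_0)\le\rho\}$. By (13), (15) and compactness, there are $\alpha,T>0$ such that
$$\dot W_x(t)\le-\alpha r_c(t)+\zeta(t)\qquad\text{for all }x\in K_0\text{ and }t\in[T,\infty)\setminus N.$$
Since $W_x\ge0$ and $r_c\notin L^1$, the set $N$ is unbounded. For large $t$, let $s=\max(N\cap[0,t])\ge T$ and $x=\pi_{K_0}(u(s))$. Then
$$d_{K_0}(u(t))-d_K(u(t))\le W_x(t)\le W_x(s)+\int_s^\infty\zeta\le d_{K_0}(u(s))+\int_s^\infty\zeta .$$
As $t\to\infty$ we have $s\to\infty$. Therefore
$$\limsup_{t\to\infty}d_{K_0}(u(t))\le\sup\{d_{K_0}(y)\mid y\in C,\ \operatorname{dist}(y,K_0)\le\rho\}.$$
By Lemma 2.2(b) and compactness, the right side tends to $0$ with $\rho$. So $d_{K_0}(u(t))\to0$, and the same lemma gives $\Omega\subset K_0$. Hence $K\subset K_0$, a contradiction. ∎

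## 4 Full convergence of the barrier proximal point algorithm

In this section $f$ and the $g_j$ need not be differentiable. Take parameters $\varepsilon_k\downarrow0$, tolerances $\zeta_k\ge0$ and stepsizes $\lambda_k>0$. Set $\sigma_0=0$ and $\sigma_k=\lambda_1+\dots+\lambda_k$. The algorithm of [3] generates points $x^k\in\mathcal F^0$ satisfying
$$\frac{\nabla h(x^{k-1})-\nabla h(x^k)}{\lambda_k}\in\partial_{\zeta_k}f_{\varepsilon_k}(x^k)+\operatorname{Im}A^\top,\tag{16}$$
where $\partial_\zeta$ is the $\zeta$-subdifferential.

Suppose that $\sigma_k\to\infty$ and $\sum\zeta_k<\infty$. By [3, Theorem 4.1 and (30)], whose proofs do not use differentiability of the data, $\{x^k\}$ is bounded, its cluster points lie in $S$, and
$$f_{\varepsilon_k}(x^k)\le f_{\varepsilon_{k-1}}(x^{k-1})+\zeta_k.\tag{17}$$

**Theorem 4.1.** *Assume $(H_P)$, $(H_h)$, $(H_\theta)$, $\varepsilon_k\downarrow0$, $\sigma_k\to\infty$ and $\sum(1+\lambda_k)\zeta_k<\infty$. Let $\{x^k\}\subset\mathcal F^0$ satisfy (16).*

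*(i) Suppose that $\sup_k\sigma_k\varepsilon_k<\infty$, and that $(H_B)$ holds or $S\cap C\neq\emptyset$. Then $x^k$ converges to a point of $S$. If moreover $\sum\sigma_k\zeta_k<\infty$, then*
$$\limsup_k\sigma_k(f_{\varepsilon_k}(x^k)-v)\le2\kappa\limsup_k\sigma_k\varepsilon_k .$$

*(ii) Under $(H_B)$, $(H_Q)$ and $(H_V)$, the sequence converges to a point of $S$ with no further condition on $\varepsilon_k$.*

*Proof.* Set $u(0)=x^0$ and $\varepsilon(0)=\varepsilon_0$. On $(\sigma_{k-1},\sigma_k]$, set $(u,\varepsilon,\zeta)=(x^k,\varepsilon_k,\zeta_k)$, and define $e$ as before. Then $\int\zeta=\sum\lambda_k\zeta_k<\infty$ and $\limsup_t t\varepsilon(t)=\limsup_k\sigma_k\varepsilon_k$. Define $p$, $\Delta_a$ and $W_x$ by their previous formulas at the nodes $\sigma_k$, and by affine interpolation in between.

Away from the nodes, (4) follows directly from (16). Interpolation preserves nonnegativity and the identities in (5) and (12). Write $p^k=\nabla h(x^k)$. The inequality in (5) follows from the three-point identity [10]:
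$$D_h(a,x^k)-D_h(a,x^{k-1})=\langle p^k-p^{k-1},x^k-a\rangle-D_h(x^k,x^{k-1}).$$
The inequality in (12) follows from (3) and the convexity of $H_K$:
$$H_K(p^k)-H_K(p^{k-1})\le\langle p^k-p^{k-1},\pi_K(x^k)\rangle .$$

The proofs of Section 3 now apply, provided the particular times selected there are nodes. This can be arranged at each of the three places where such times occur.

* Each $E_k$ is a compact interval ending at a node. On it, $\Phi$ takes finitely many values, all attained at nodes. So $s_i$ may be chosen to be a node, and then $\Delta_{u(s_i)}(s_i)=0$.
* Every cluster point of $u$ is a limit along nodes, where $p=\nabla h(u)$.
* In the last step of Theorem 3.2, take $t$ to be a node. Then $\max(N\cap[0,t])$ exists and is a node.

This proves both convergence statements. For the rate, (11) remains valid. By (17), for $t\le T$,
$$e(T)\le e(t)+\sum_{\sigma_k>t}\zeta_k .$$
If $\sum\sigma_k\zeta_k<\infty$, the last sum is $o(1/t)$. So the left side of (11) is at least $e(T)(T^2-t_0^2)/2-o(T)$, and we conclude as before. ∎

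## 5 Examples showing sharpness

The examples have no equality constraints. Both (2) and (16) are invariant under affine changes of variables, so we may assume $[-1,1]^n\subset C$. In both examples $S\subset C$, hence $(H_B)$ holds. The *exact algorithm* is (16) with $\zeta_k=0$, interpolated as in Section 4. For it, as for the flow, $e$ is nonincreasing and $\dot p=-\nabla f_\varepsilon(u)$ almost everywhere.

### 5.1 Parameterizations that are not $O(1/t)$

The construction is inspired by the zigzagging central paths of Gilbert, Gonzaga and Karas [13].

**Theorem 5.1.** *Let $n\ge2$, and let $h$, $\theta$, $\varepsilon$ satisfy $(H_h)$, $(H_\theta)$, $(H_\varepsilon)$, with $\sup_t t\varepsilon(t)=\infty$. There is a problem satisfying $(H_P)$ and $S\subset C$ for which no trajectory converges. It has one affine inequality, and its objective is convex, $\mathcal C^1$ on $\mathbb R^n$ and $\mathcal C^\infty$ on $G$. The same holds for the exact algorithm if $\varepsilon_k\downarrow0$ and $\sup_k\sigma_k\varepsilon_k=\infty$.*

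*Proof.* For $l\ge0$, consider the interval $\{t\mid2^{-l-1}<\varepsilon(t)\le2^{-l}\}$. If its length were $O(2^l)$, summing these lengths would show that $t\varepsilon(t)$ is bounded. So for $k\ge1$ we can choose numbers $\eta_k\in(0,1]$ and intervals $N_k$ of length $2T_k$ such that
$$\eta_k/2<\varepsilon\le\eta_k\ \text{ on }N_k,\qquad\eta_kT_k\ge4^k,\qquad\eta_{k+1}\le\eta_k/(k+1).$$

Let $\Lambda=3+\theta(-1)$, and choose $\alpha>0$ such that $\theta>2\Lambda$ on $(-12\alpha,0)$. Take a $\mathcal C^\infty$ convex function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,\infty)$ and $\psi'=1$ on $[1,\infty)$. Write $x=(x_1,x_2,x')$, and set $g_1(x)=-x_2$ and
$$f(x)=x_2+\psi(x_1-1)+\psi(-x_1-1)+\|x'\|^2+\sum_{j\ge1}2^{-j}\eta_j\,\psi\Big(\frac{x_2}{\eta_j}-3\alpha-(-1)^j\alpha x_1\Big).$$
The series and the series of its gradients converge locally uniformly, so $f$ is convex and $\mathcal C^1$. Near a point with $x_2>0$, all but finitely many terms are affine, so $f$ is $\mathcal C^\infty$ on $G$. We have $v=0$ and $S=[-1,1]\times\{0\}^{n-1}$.

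Suppose that a trajectory converges to $u^\infty\in S\subset C$. Then $p$ is bounded, and $\Delta_a(t)$ is bounded uniformly in $t\ge0$ and $a\in[-1,1]^n$.

Take $a^k=(0,\eta_k,0)$. Since $\psi(s)\le s_+$, we have $f(a^k)\le2\eta_k$, and so $f_{\varepsilon(t)}(a^k)\le(\Lambda-1)\eta_k$ on $N_k$. By (4) and (5),
$$\dot\Delta_{a^k}\le(\Lambda-1)\eta_k-e\quad\text{on }N_k .$$
Integrate over the first half of $N_k$ and use the monotonicity of $e$. For large $k$, on the second half $N_k'$ we get
$$e\le(\Lambda-1)\eta_k+O(1/T_k)\le\Lambda\eta_k .$$
Thus $u_2\le\Lambda\eta_k$ and $\theta(-u_2/\varepsilon)\le2\Lambda$ on $N'_k$. The latter inequality forces $u_2\ge12\alpha\varepsilon$. Hence, for large $k$,
$$6\alpha\eta_k\le u_2\le\Lambda\eta_k\quad\text{and}\quad|u_1|\le2\qquad\text{on }N_k' .$$

Now consider the series at $u(t)$, for $t\in N'_k$ and $k$ large. For $j<k$, the argument of $\psi$ is at most $\Lambda/k-\alpha<0$. For $j=k$, it is at least $\alpha$. The terms with $j>k$ contribute at most $\alpha2^{-k}\eta_{k+1}$ in absolute value to $\partial_1f$.

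Restrict $k$ to a parity for which $(-1)^ku_1^\infty\le0$. Then $(-1)^ku_1<1$ on $N'_k$ for large $k$, so the terms $\psi(\pm x_1-1)$ contribute nonnegatively to $-(-1)^k\partial_1f$. The barrier does not depend on $x_1$. Therefore
$$(-1)^k\dot p_1\ge\alpha2^{-k}\eta_k\Big(\psi'(\alpha)-\frac1{k+1}\Big)\quad\text{on }N_k' .$$
Across $N'_k$, the quantity $(-1)^kp_1$ increases by at least $\alpha2^k(\psi'(\alpha)-1/(k+1))$. This tends to infinity, which contradicts the boundedness of $p$. ∎

### 5.2 Irregular barriers

Barriers violating $(H_V)$ exist. One is $\theta(s)=\int_{-\infty}^sz^{-2}(2+\sin\log|z|)\,dz$.

**Theorem 5.2.** *Let $n=1$, let $h$ satisfy $(H_h)$, and let $\theta$ satisfy $(H_\theta)$ but not $(H_V)$. There are affine data satisfying $(H_P)$ and $S\subset C$, and a parameterization satisfying $(H_\varepsilon)$, for which no trajectory converges. The same holds for the exact algorithm with suitable $\varepsilon_k\downarrow0$ and $\lambda_k\ge1$.*

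*Proof.* For $\tau>1$, let $\ell^-(\tau)$ and $\ell^+(\tau)$ be the lower and upper limits of $\theta'(\tau s)/\theta'(s)$ as $s\to-\infty$. Both are nonincreasing functions with values in $[0,1]$.

Suppose that $\ell^+(\tau_2)\le\ell^-(\tau_1)$ whenever $1<\tau_1<\tau_2$. Then $\ell^+=\ell^-$ at each continuity point of $\ell^+$, hence outside a countable set. Every $\tau>1$ is a product of two numbers greater than $1$ outside that set, so $(H_V)$ would hold. Consequently there are $1<\tau_1<\tau_2$ and $\nu>0$ with
$$\ell^-(\tau_1)<\nu<\ell^+(\tau_2).$$

Take $f=0$, $g_1(x)=-\nu x$ and $g_2(x)=x-1$. Then $S=[0,1]$, and
$$f_\varepsilon'(x)=\theta'((x-1)/\varepsilon)-\nu\,\theta'(-\nu x/\varepsilon).$$
The points $z_i=1/(1+\nu\tau_i)$ satisfy $0<z_2<z_1<1$ and $z_i-1=-\tau_i\nu z_i$. We can therefore choose $\eta_k\downarrow0$ such that $f'_{\eta_k}(z_1)<0$ for odd $k$ and $f'_{\eta_k}(z_2)>0$ for even $k$. Let $\delta_k$ be the absolute value of this derivative, and set
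$$\lambda_k=1+(h'(1)-h'(0))/\delta_k .$$

For the flow, let $\varepsilon$ equal $\eta_k$ on successive intervals of length $\lambda_k$, joined by smooth monotone transitions. For the algorithm, take $\varepsilon_k=\eta_k$ with stepsizes $\lambda_k$.

Suppose that $k$ is odd and $u\le z_1$ throughout the $k$-th interval. By convexity, $\dot p\ge\delta_k$ there. So $p$ increases by more than $h'(1)-h'(0)$, which is impossible because $u\in(0,1)$. Likewise $u\ge z_2$ cannot hold throughout an interval of even index. Hence $\liminf u\le z_2<z_1\le\limsup u$. ∎

## 6 Concluding remarks

For Bregman functions, these results answer the full convergence question of [3] within the class of problems considered there. The condition $\varepsilon(t)=O(1/t)$ is exactly what is needed for general $\mathcal C^1$ convex data when $n\ge2$. The condition $(H_V)$ is exactly what allows it to be dropped for quasi-analytic data.

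Three matters are left open. First, the objective in Theorem 5.1 is only $\mathcal C^1$ along the optimal set, so a larger class of parameterizations may work for data with Lipschitz gradients. Second, the logarithmic choice $\theta(s)=-\log(-s)$ is excluded by $(H_\theta)$, as it is in [3], and our record-time argument uses the resulting lower bound on $\Phi$. Third, for kernels such as $h(x)=-\sum_i\log x_i$, Theorem 3.1 applies when $S$ meets $C$ but not when $S\subset\partial C$.
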